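\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\nt}{\mathrm{t}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof\,: }}
\newcommand{\qd}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Number of Riemannian Gaussian Components \\ Needed to Represent a Wishart Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of Riemannian Gaussian distributions have been proposed as a general model for data in the space $\mathcal{P}_m$ of $m\times m$ positive definite matrices. The most basic data of this kind are sample covariance matrices of $n$ normal vectors, which follow a Wishart distribution. The present paper asks how many components a mixture needs in order to approximate this distribution in total variation. Let $\Lambda=\min\{m^{7/3}n^{-1/3},\,m^4/n\}$, and fix $\varepsilon\in(0,1)$ and $\gamma>0$. If $Cm\le n\le m^3/C$, every mixture with at most $e^{\Lambda/C}$ components has error at least $1-\varepsilon$. Conversely, if $m\ge C$ and $n\ge m^{1+\gamma}$, then $e^{C\Lambda}$ components achieve error $\varepsilon$, and one component does so once $n\ge Cm^3$. Here, $C$ depends only on $\varepsilon$ and $\gamma$. In the range $m^{5/2}\ll n\ll m^3$, the limiting error is found exactly\,: with $\exp(\lambda m^4/n)$ components, the smallest error converges to $\mathrm{erf}(1/(128\lambda))$.
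\end{abstract}
\begin{IEEEkeywords}
Positive definite matrices, Riemannian Gaussian distribution, mixture, Wishart distribution, total variation, random matrices
\end{IEEEkeywords}

\section{Introduction}
The space $\mathcal{P}_m$ of real $m\times m$ positive definite matrices carries Rao's distance, given by $d^{\,2}(Y,Z)=\tr[\log(Y^{-1/2}ZY^{-1/2})]^2$. Following an idea of Pennec~\cite{pennec}, Said, Bombrun, Berthoumieu and Manton~\cite{said} developed the Riemannian Gaussian distributions $G(\bar Y,\sigma)$ associated with this distance. With respect to Riemannian volume, these distributions and their mixtures have densities
\begin{equation}\label{eq:mixture}
p(Y|\,\bar Y,\sigma)=\frac{1}{\zeta(\sigma)}\exp\left[-\frac{d^{\,2}(Y,\bar Y)}{2\sigma^2}\right]
\hspace{1.2cm}
p(Y)=\sum_{i=1}^M\varpi_i\;p(Y|\,\bar Y_i,\sigma_i)
\end{equation}
The classification method of~\cite{said} is motivated by the expectation that such mixtures can represent any distribution of data, once $M$ is large enough. In an experiment with $m=2$, three components per class were enough to outperform a classifier based on Wishart distributions. Later work extended the model to other symmetric spaces~\cite{said2}, made its normalising factor computable for large matrices~\cite{said3}, and gave estimation guarantees for mixtures~\cite{chen}.

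This raises the question of how large $M$ must be when the matrices are large. The Wishart distribution is a natural test case. It describes a single class whose only variability is sampling noise. It is also a favourable case, since it has the same rotational symmetry as $G(\bar Y,\sigma)$, and is asymptotically normal for fixed $m$.

Let $\mathcal{W}_{m,n}$ be a Wishart distribution on $\mathcal{P}_m$, with an integer number $n\ge m$ of degrees of freedom. With $\TV(P,P')=\sup_E|P(E)-P'(E)|$, define
\begin{equation}\label{eq:err}
\Err(m,n,M)=\inf_P\;\TV(P,\mathcal{W}_{m,n})
\hspace{1.2cm}
\Lambda=\min\left\{\frac{m^{7/3}}{n^{1/3}}\,,\,\frac{m^4}{n}\right\}
\end{equation}
The infimum is over all mixtures (\ref{eq:mixture}) with at most $M$ components, and with arbitrary weights, centres and dispersions. By congruence invariance, it does not depend on the scale matrix of $\mathcal{W}_{m,n}$.

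Proposition \ref{prop:lower}, in Section \ref{sec:lower}, is a lower bound. If $m\ll n\ll m^3$ and $\log M=o(\Lambda)$, then $\Err\to1$. In this situation, a single observed matrix distinguishes the Wishart distribution from the best mixture, with probability tending to one.

Proposition \ref{prop:upper}, in Section \ref{sec:upper}, shows that this bound has the correct order, provided $n\ge m^{1+\gamma}$ for a fixed $\gamma>0$. Let $M_\varepsilon$ be the least number of components with $\Err\le\varepsilon$. For large $m$, and with constants depending only on $\varepsilon\in(0,1)$ and $\gamma$, the two propositions give
\begin{equation}\label{eq:phases}
\log M_\varepsilon\;\asymp\;\begin{cases}
m^{7/3}\,n^{-1/3} & \mbox{if } m^{1+\gamma}\le n\le m^{5/2}\\
m^4/n & \mbox{if } m^{5/2}\le n\le m^3/C\\
0 & \mbox{if } n\ge Cm^3
\end{cases}
\end{equation}
Thus, near $n=m^3$, dividing $n$ by a constant raises the required number of components from one to an exponential in $m$.

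Proposition \ref{prop:exact}, in Section \ref{sec:exact}, gives the limiting error in the middle range. If $m^{5/2}\ll n\ll m^3$ and $\log M\sim\lambda m^4/n$, then $\Err\to\mathrm{erf}(1/(128\lambda))$. No exact limit is claimed in the other ranges. For $m\ll n\le m^{1+o(1)}$, only the lower bound is proved.

The closest earlier results compare a Wishart matrix with one Euclidean Gaussian matrix. Jiang and Li~\cite{jiang}, and Bubeck, Ding, Eldan and R\'acz~\cite{bubeck}, located the transition at $n\asymp m^3$. R\'acz and Richey~\cite{racz} computed the limiting distance in the critical window, and Meyer~\cite{meyer} gave a non-asymptotic bound. The last line of (\ref{eq:phases}) is an easy Riemannian counterpart of these results. Below $m^3$, Ch\'etelat and Wells~\cite{chetelat} constructed non-Gaussian approximations, with transitions at $n=m^{(K+3)/(K+1)}$ for integer $K\ge0$. These approximations are not given as mixtures, and the exponent $5/2$ is not among their transitions. For mixtures on the real line, sharp approximation orders were obtained by Ma, Wu and Yang~\cite{ma}, in the different limit of vanishing error. No earlier lower bound on $M_\varepsilon$ which grows with $m$ is known to the author.

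The formula for $\Lambda$ has a short explanation. The logarithmic spectrum of a Wishart matrix is slightly skewed, while Riemannian Gaussian noise is symmetric. Each component must therefore obtain its skewness from its centre. A centre which is both skewed and close to the identity has a large fourth moment, and this is detectable. So the centres must lie far from the identity, where each component covers only an exponentially small part of the Wishart distribution.

Several known ideas enter the proofs. The spectral statistics are free cumulants, whose approximate additivity is a basic fact of free probability~\cite{nica}. Finite mixtures are obtained by soft covering~\cite{wyner}\cite{han}. The construction for $n\le m^{5/2}$ was suggested by the observation of Bercovici and Voiculescu~\cite{bv} that the higher free cumulants of the semicircle law can be perturbed in either direction. Its proof adapts the perturbative Schwinger--Dyson method of Guionnet and Maurel-Segala~\cite{gms}. The required quantitative statements are proved below.

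\section{Logarithmic coordinates for covariance matrices}\label{sec:coord}
Paragraph \ref{sub:dens} writes the Wishart and Gaussian distributions in common coordinates. Paragraph \ref{sub:conc} gives their concentration properties.

Let $\mathcal{S}_m$ be the space of symmetric matrices, of dimension $p=m(m+1)/2$. The Frobenius norm is $|X|$, the operator norm is $\|X\|$, and $\dagger$ denotes the transpose. Gradients, Lipschitz constants and Lebesgue measure refer to the Frobenius norm. Put
\[
\delta=\sqrt{m/n}\hspace{1cm}\eta=\delta^2+1/m\hspace{1cm}\nt(X)=m^{-1}\tr X\hspace{1cm}\Omega=\{X\in\mathcal{S}_m:\|X\|\le20\}
\]
so that $\Lambda=m^2\min\{\delta^{2/3},m\delta^2\}$. Throughout, $\delta$ and $1/m$ are smaller than a suitable absolute constant. In the proofs, constants $C$, $c$, and those implied by $O(\cdot)$, are absolute unless a subscript shows otherwise. Two distributions are ``within'' a given number when their total variation distance is at most this number. For any orthonormal basis $(E_a)$ of $\mathcal{S}_m$ and any square matrix $Z$,
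\begin{equation}\label{eq:basis}
\textstyle\sum_aE_aZE_a=\frac12\left(Z^\dagger+(\tr Z)\,I\right)
\end{equation}

\subsection{Wishart and Gaussian densities}\label{sub:dens}
Write $Y=e^{\delta X}$, where $X\in\mathcal{S}_m$ has eigenvalues $x_i$. By the polar coordinate formula in~\cite[Section II]{said}, Riemannian volume is proportional to $J(X)\,dX$, where
\[
\log J(X)=\sum_{i<j}\phi(\delta x_i-\delta x_j)\hspace{1cm}
\phi(y)=\log\frac{\sinh(y/2)}{y/2}=\sum_{k\ge1}\log\left(1+\frac{y^2}{4\pi^2k^2}\right)
\]
The series gives $\phi\ge0$, $|\phi'(y)|\le|y|/12$ and $\phi''\le1/12$. Hence $\|\nabla\log J\|\le Cm\delta^2$ on $\Omega$. Also, as a function of the eigenvalues, $\log J$ has Hessian at most $m\delta^2/12$.

Normalise the Wishart distribution to have mean $I$, and let $W$ be the resulting distribution of $X$. Its density is (see~\cite{muirhead})
\begin{equation}\label{eq:W}
p_W(X)\propto J(X)\exp\left[-\frac m2\,\tr U(X)\right]\hspace{1cm}
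U(x)=\frac{e^{\delta x}-1-\delta x}{\delta^2}=\frac{x^2}{2}+\frac{\delta x^3}{6}+\ldots
\end{equation}
The distribution $W$ conditioned on $\Omega$ is denoted $W_\Omega$.

Let $G_{A,\tau}$ be the distribution of $X$ when $Y\sim G(e^{\delta A},\sigma)$ and $\sigma^2=2\tau/n$. Its density is
\begin{equation}\label{eq:G}
g_{A,\tau}(X)=\frac{J(X)}{z(\tau)}\exp\left[-\frac{m}{4\tau\delta^2}\,d^{\,2}(e^{\delta A},e^{\delta X})\right]
\end{equation}
For $A=0$, the exponent is $-m|X|^2/4\tau$. By~\cite[Propositions 4 and 5]{said}, $z(\tau)$ does not depend on $A$, and $X\sim G_{A,\tau}$ may be realised through
\begin{equation}\label{eq:rep}
e^{\delta X}=e^{\delta A/2}\,e^{\delta L}\,e^{\delta A/2}\hspace{1cm}L\sim G_{0,\tau}
\end{equation}
Note that $L/\sqrt\tau$ has distribution $G_{0,1}$, with $\delta$ replaced by $\delta\sqrt\tau$.

For a real series $q=\sum_wq_w\,w$, indexed by words in two non-commuting letters, let $\|q\|_\rho=\sum_w|q_w|\rho^{|w|}$, where $|w|$ is the length of $w$. Call $q$ symmetric if it is unchanged when all words are reversed. Expanding the exponentials and the logarithm gives
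\begin{equation}\label{eq:bch}
\log(e^{A/2}e^Le^{A/2})=A+L+r_3(A,L)\hspace{1cm}d^{\,2}(e^A,e^X)=|X-A|^2+\tr r_4(A,X)
\end{equation}
for matrices of operator norm at most $1/4$. Here, $r_j$ is a fixed symmetric series, with no terms of degree below $j$, and $\|r_j\|_{1/4}<\infty$. In particular, if $\|A\|$ and $\|L\|$ are bounded in (\ref{eq:rep}), then
\begin{equation}\label{eq:add}
\|X-A-L\|\le C\delta^2
\end{equation}

\subsection{Concentration and comparison}\label{sub:conc}
A distribution $P$ is $\alpha$-log-concave if it has density $e^{-V}$ on a convex set, with $V(X)-\alpha|X|^2/2$ convex. This property is preserved by conditioning on a convex set. The following consequences are classical~\cite{bl}\cite{ledoux}. If $f$ is $1$-Lipschitz and $y>0$,
\begin{equation}\label{eq:conc}
\mathrm{Var}_P f\le1/\alpha\hspace{1cm}P(f-\E_Pf\ge y)\le e^{-\alpha y^2/2}
\end{equation}
If $P'\propto e^FP$, the logarithmic Sobolev inequality states that $\KL(P'|P)\le\E_{P'}|\nabla F|^2/2\alpha$, where $\KL$ is relative entropy. For $\alpha\ge m/4$, this and Pinsker's inequality give
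\begin{equation}\label{eq:compare}
\KL(P'|P)\le2\,\E_{P'}\|\nabla F\|^2\hspace{1cm}\TV(P',P)\le\sup\|\nabla F\|
\end{equation}
Let $N_{A,\tau}$ be the distribution on $\Omega$ with density proportional to $\exp(-m|X-A|^2/4\tau)$.

\begin{lemma}[Localisation]\label{lem:loc}
The following hold.\\
(i) $W(\|X\|>12)\le e^{-m}$, and $W_\Omega$ is $\alpha$-log-concave with $\alpha=(1-21\delta)m/2$.\\
(ii) If $\tau\delta^2\le1$, then $G_{0,\tau}$ is $(m/4\tau)$-log-concave, and $G_{0,\tau}(\|L\|>12\sqrt\tau)\le e^{-m}$.\\
(iii) If $G_{A,\tau}(\Omega)\ge2e^{-m}$, then $\tau\le C_0$ and $\|A\|\le C_0$, for an absolute constant $C_0$.\\
(iv) If $\|A\|\le1$ and $1/2\le\tau\le1$, then $G_{A,\tau}(\Omega)\ge1-e^{-m}$, and $G_{A,\tau}$ is within $Cm\delta^2+e^{-m}$ of $N_{A,\tau}$.
\end{lemma}
\pf A symmetric convex function of the eigenvalues is a convex function of the matrix~\cite{davis}. Both log-concavity statements therefore follow from the Hessian bound on $\log J$, together with $U''\ge e^{-20\delta}$ on $[-20,20]$.

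The singular values of an $n\times m$ standard normal matrix are at most $\sqrt n+\sqrt m+y$, and at least $\sqrt n-\sqrt m-y$. Each bound fails with probability at most $e^{-y^2/2}$, see~\cite[Theorem II.13]{ds}. Taking $y=2\sqrt m$ completes (i).

For (ii), note that $\E L=0$. By (\ref{eq:conc}), for a unit vector $u$, the event $|u^\dagger Lu|>6\sqrt\tau$ has probability at most $2e^{-9m/2}$. Take a union bound over a $1/4$-net of the sphere, with at most $9^m$ points. The maximum of $|u^\dagger Lu|$ on this net is at least $\|L\|/2$.

For (iii), $J\ge1$ gives $z(\tau)\ge(4\pi\tau/m)^{p/2}$. On $\Omega$, one has $J\le e^p$. Moreover, $\Omega$ lies in a Euclidean ball of radius $20\sqrt m$, whose volume is at most $(C/m)^{p/2}$. Thus $G_{A,\tau}(\Omega)\le(C/\tau)^{p/2}$, which bounds $\tau$. By (ii), some outcome in (\ref{eq:rep}) has both $X\in\Omega$ and $\|L\|\le12\sqrt\tau$. Since $e^{-\delta\|L\|}e^{\delta A}\preceq e^{\delta X}\preceq e^{\delta\|L\|}e^{\delta A}$, it follows that $\|A\|\le20+12\sqrt\tau$.

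The first part of (iv) follows from (ii) and (\ref{eq:add}). For the second part, apply (\ref{eq:compare}) on $\Omega$ to $F=\log J-m\,\tr r_4(\delta A,\delta X)/4\tau\delta^2$, which has $\|\nabla F\|\le Cm\delta^2$. \qd

\section{A lower bound on the number of components}\label{sec:lower}
Paragraph \ref{sub:cum} computes three spectral statistics under $W$ and under $G_{A,\tau}$. Paragraph \ref{sub:test} uses them to separate $W$ from any mixture with too few components.

\subsection{Spectral cumulants}\label{sub:cum}
For $X\in\mathcal{S}_m$, write $X_0=X-\nt(X)I$, and define
\[
\kappa_2(X)=\nt(X_0^2)\hspace{1cm}\kappa_3(X)=\nt(X_0^3)\hspace{1cm}\kappa_4(X)=\nt(X_0^4)-2\,\nt(X_0^2)^2
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\kappa_3^2\le\kappa_2\,(\kappa_4+2\kappa_2^2)
\end{equation}
In this paragraph, a variable $L\sim G_{0,\tau}$ is always conditioned on $\|L\|\le12\sqrt\tau$. The symbol $O_2(y)$ denotes a random variable whose $L^2$ norm is at most $Cy$.

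\begin{lemma}[Values of the cumulants]\label{lem:cum}
Under $W_\Omega$, one has $(\kappa_2,\kappa_3,\kappa_4)(X)=(1,-\delta/2,0)+O_2(\eta)$. If $\tau\le C_0$, then $(\kappa_2,\kappa_3,\kappa_4)(L)=(\tau,0,0)+O_2(\eta)$.
\end{lemma}
\pf By scaling, assume $\tau=1$. In both cases, before conditioning, the eigenvalues have density proportional to
\[
\textstyle\exp\left[-\frac m2\sum_iV(x_i)\right]\,\prod_{i<j}|\sinh(\delta(x_i-x_j)/2)|
\]
On bounded sets, $V'(x)=x+\nu x^2+O(\delta^2)$, with $\nu=\delta/2$ in the Wishart case and $\nu=0$ in the Gaussian case. For $0\le k\le4$, fix a smooth compactly supported $\psi$, equal to $x^k$ on $[-20,20]$. Integration by parts shows that
\[
\frac1m\sum_i\psi(x_i)V'(x_i)-\frac{2}{m^2}\sum_i\psi'(x_i)-\frac{1}{m^2}\sum_{i\ne j}(\psi(x_i)-\psi(x_j))\,\frac\delta2\coth\frac{\delta(x_i-x_j)}{2}
\]
has mean zero. This expression is uniformly bounded, so conditioning changes its mean by $O(e^{-m})$.

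Let $t_k$ be the conditional mean of the $k$th normalised trace power. By (\ref{eq:conc}), this trace power equals $t_k+O_2(1/m)$ for $k\le6$. Since $(\delta y/2)\coth(\delta y/2)=1+O(\delta^2)$ for bounded $y$, it follows that
\[
t_{k+1}+\nu\,t_{k+2}=\sum_{i+j=k-1}t_i\,t_j+O(\eta)\hspace{1cm}0\le k\le4
\]
Neglecting $\nu$ first gives $(t_1,\ldots,t_5)=(0,1,0,2,0)+O(\delta+1/m)$. Substituting this back yields
\begin{equation}\label{eq:moments}
(t_1,t_2,t_3,t_4)=(-\nu,\,1,\,-4\nu,\,2)+O(\eta)
\end{equation}
The lemma follows by expanding the $\kappa_j$. In particular, $\kappa_3=t_3-3t_1t_2+O_2(\eta)=-\nu+O_2(\eta)$. \qd

\begin{lemma}[Additivity]\label{lem:add}
Assume $\tau\le C_0$ and $\|A\|\le C_0$, and put $s=\kappa_2(A)$. For $X$ given by (\ref{eq:rep}), and $j=2,3,4$,
\[
\kappa_j(X)=\kappa_j(A)+\kappa_j(L)+O_2(\delta^2+\sqrt s/m)\hspace{1cm}\nt(A_0X)=s+O_2(\eta\sqrt s)
\]
\end{lemma}
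\pf By (\ref{eq:add}), replacing $X$ with $A+L$ changes $\kappa_j$ by $O(\delta^2)$, and changes $\nt(A_0X)$ by $O(\delta^2\sqrt s)$. Put $y=\nt(A_0L_0)$, so that $\nt(A_0(A+L))=s+y$. The differences $\kappa_j(A+L)-\kappa_j(A)-\kappa_j(L)$ are
\begin{align*}
j=2:&\quad 2y\\
j=3:&\quad 3\,\nt(A_0^2L_0)+3\,\nt(A_0L_0^2)\\
j=4:&\quad 4\,\nt(A_0^3L_0)+4\,\nt(A_0L_0^3)+4\,\nt((A_0^2-sI)L_0^2)+2\,\nt(A_0L_0A_0L_0)-8y\,(s+\kappa_2(L)+y)
\end{align*}
Since $|A_0|=\sqrt{ms}$, both $y$ and each displayed trace are $C\sqrt{s/m}$-Lipschitz functions of $L$. Their standard deviations are therefore $O(\sqrt s/m)$.

By orthogonal invariance, $\E L_0^k$ is a scalar matrix, and $\E L_0=0$. So all these traces have mean zero, except possibly $\nt(A_0L_0A_0L_0)$. The quadratic form $A_0\mapsto\E\,\tr(A_0L_0A_0L_0)$ is invariant under the orthogonal group, which acts irreducibly on traceless symmetric matrices. It therefore equals $\nu|A_0|^2$, for a scalar $\nu$. Summing over an orthonormal basis with (\ref{eq:basis}) gives $(p-1)\nu=(\frac12-\frac1m)\,\E|L_0|^2=O(m)$. The remaining mean is thus $\nu s=O(s/m)$. \qd

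\subsection{Testing a Wishart distribution against a mixture}\label{sub:test}
The test has two stages. The first is spectral, and rejects all components whose centres are close to scalar matrices. The second removes one half-space for each remaining component.

\begin{proposition}[Lower bound]\label{prop:lower}
For each $\varepsilon\in(0,1)$, there exists $C_\varepsilon$ such that
\[
C_\varepsilon m\le n\le m^3/C_\varepsilon\quad\mbox{and}\quad\log M\le\Lambda/C_\varepsilon\qquad\Longrightarrow\qquad\Err(m,n,M)\ge1-\varepsilon
\]
\end{proposition}
\pf Taking $C_\varepsilon$ large makes $\delta$, $1/m$ and $\eta/\delta=\sqrt{m/n}+\sqrt{n/m^3}$ as small as desired. Also, $\Lambda\ge m$. By Lemma \ref{lem:cum}, there is $K=K(\varepsilon)$ such that the event
\[
E_0=\left\{X\in\Omega:\;|\kappa_2(X)-1|,\;|\kappa_3(X)+\delta/2|,\;|\kappa_4(X)|\;\le K\eta\right\}
\]
has $W(E_0)\ge1-\varepsilon/4$.

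Given a mixture, call a component $G_{A,\tau}$ \textit{active} if $G_{A,\tau}(E_0)>\varepsilon/2$. By Lemma \ref{lem:loc}(iii), Lemmas \ref{lem:cum} and \ref{lem:add} apply to such a component. By Chebyshev's inequality, their error terms are $O_\varepsilon(\eta)$ outside an event of probability less than $\varepsilon/2$. These bounds therefore hold at some outcome in $E_0$. With $s=\kappa_2(A)$, this gives the deterministic relations
\begin{equation}\label{eq:active}
s+\tau=1+O_\varepsilon(\eta)\hspace{1cm}\kappa_3(A)=-\delta/2+O_\varepsilon(\eta)\hspace{1cm}\kappa_4(A)=O_\varepsilon(\eta)
\end{equation}
In particular, $|\kappa_3(A)|\ge\delta/4$, and (\ref{eq:cs}) gives $\delta^2/16\le O_\varepsilon(\eta s)+2s^3$. Since $\delta^2/\eta\ge\frac12\min\{1,m\delta^2\}$,
\begin{equation}\label{eq:sbound}
s\ge c_\varepsilon\min\{\delta^{2/3},m\delta^2\}=c_\varepsilon\,\Lambda/m^2
\end{equation}

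For $0<\rho<1$, consider the half-space $H_\rho(A)=\{X:\nt(A_0X)\ge\rho s\}$. Under $W_\Omega$, the function $\nt(A_0X)$ has mean zero, by orthogonal invariance. Its Lipschitz constant is $\sqrt{s/m}$. Hence, by (\ref{eq:conc}) and Lemma \ref{lem:add},
\begin{equation}\label{eq:half}
W_\Omega(H_\rho(A))\le\exp\left[-(1-21\delta)\,\frac{\rho^2m^2s}{4}\right]\hspace{1cm}
G_{A,\tau}(H_\rho(A)^c)\le e^{-m}+\frac{C\eta^2}{(1-\rho)^2s}
\end{equation}
Let $E$ be obtained from $E_0$ by removing $H_{1/2}(A)$, for every active component. By (\ref{eq:sbound}) and (\ref{eq:half}),
\[
W(E)\ge1-\varepsilon/4-M\exp(-c_\varepsilon\Lambda/32)\ge1-\varepsilon/2
\]
Each inactive component gives $E$ probability at most $\varepsilon/2$. So does each active component, by (\ref{eq:half}), since $s\ge c_\varepsilon\delta^2$ and $\eta/\delta$ is small. The same bound then holds for the mixture. \qd

\section{Mixtures which attain the lower bound}\label{sec:upper}
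For a distribution $\pi$ on $\mathcal{S}_m$, write $G_{\pi,\tau}=\int G_{A,\tau}\,\pi(dA)$. Paragraph \ref{sub:cover} replaces such a continuous mixture by a finite one. Paragraphs \ref{sub:low} and \ref{sub:full} construct suitable distributions $\pi$, on either side of $n=m^{5/2}$. Paragraph \ref{sub:upper} combines these results.

\subsection{From continuous to finite mixtures}\label{sub:cover}
\begin{lemma}[Soft covering]\label{lem:cover}
Let $1/2\le\tau\le1$, and assume that $\|A\|\le1$ and $m|A|^2/4\tau\le D$ hold $\pi$-almost surely. For $\varepsilon\in(0,1)$, some mixture with $M$ components is within $\varepsilon$ of $G_{\pi,\tau}$, whenever
\[
\log M\ge D+C_\varepsilon\,(1+\sqrt D+m^2\delta^2)
\]
\end{lemma}
\pf Omit $\tau$ from the densities, and let $g_\pi$ be the density of $G_{\pi,\tau}$. Let $A\sim\pi$, and let $X$ be given by (\ref{eq:rep}), with $L$ independent of $A$. Draw $A_1,\ldots,A_M$ independently from $\pi$.

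For $R>0$, split each density $g_{A_i}$ according to whether $g_{A_i}\le Rg_\pi$ or not. At any given point, the average of the first parts has variance at most $Rg_\pi^2/M$. The second parts have expected total mass $\mathbb{P}(g_A(X)>Rg_\pi(X))$. Therefore,
\begin{equation}\label{eq:cover}
\E\,\TV\Big(M^{-1}\textstyle\sum_iG_{A_i,\tau}\,,\,G_{\pi,\tau}\Big)\le\mathbb{P}\left(g_A(X)>Rg_\pi(X)\right)+\frac12\sqrt{R/M}
\end{equation}
By Markov's inequality, $g_0(X)\le4g_\pi(X)/\varepsilon$ with probability at least $1-\varepsilon/4$. By Lemma \ref{lem:loc}(ii) and (\ref{eq:add}), outside an event of probability $e^{-m}$,
\[
\log\frac{g_A(X)}{g_0(X)}=\frac{m}{4\tau}\left(|X|^2-|L|^2\right)\le D+\frac{m}{2\tau}\,\tr(AL)+Cm^2\delta^2
\]
The middle term is centred, and has variance at most $4D$, by (\ref{eq:conc}). If $e^{-m}\le\varepsilon/4$, the probability in (\ref{eq:cover}) is thus at most $3\varepsilon/4$, for $\log R=D+O_\varepsilon(1+\sqrt D+m^2\delta^2)$. For the remaining values of $m$, which are bounded in terms of $\varepsilon$, the same conclusion follows from the triangle inequality $|X|\le|A|+|L|$. It remains to take $M\ge4R/\varepsilon^2$. \qd

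\subsection{Centres built from a Gaussian factor}\label{sub:low}
The first construction uses the representation of $\det^{-k/2}$ as a Gaussian integral. It reproduces the cubic term of (\ref{eq:W}) exactly, at the cost of a multiple of
\[
Q(X)=\tr(X^4-4X^2+2I)
\]
Put $a=m\delta/2$. For an integer $k\ge1$, define
\[
\theta=(a/k)^{1/3}\hspace{0.8cm}\beta=k\theta^4=a\theta\hspace{0.8cm}\frac1\tau=1+\frac{k\theta^2+2\beta}{m}\hspace{0.8cm}\varrho=\frac{(1+\sqrt{k/m}+m^{-1/4})^2}{1-20\theta}
\]

\begin{lemma}[First construction]\label{lem:low}
Assume $\theta\le1/40$ and $k\theta\le m/40$. There exist a distribution $\pi$ and a function $F$ on $\Omega$, with the following properties.\\
(i) $\pi$-almost surely, $\|A\|\le1$ and $|A|^2\le k\theta^2(k/m+\varrho^2)$.\\
(ii) $\|\nabla F\|\le C(\beta\theta+m\delta^2)$.\\
(iii) $G_{\pi,\tau}$ is within $C(m\delta^2+e^{-\sqrt m/2})$ of the distribution $P'\propto\exp(\beta Q/8+F)\,W_\Omega$.
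\end{lemma}
\pf Put $\nu=\tau k\theta/m$, and let $P'$ be the distribution on $\Omega$ with density proportional to
\[
\exp\left[-\frac{m}{4\tau}|X-\nu I|^2\right]\det(I+\theta X)^{-k/2}
\]
Expand the logarithm of the determinant. Up to a constant, the logarithm of this density is
\[
-\frac m4\,\tr X^2-\frac{m\delta}{12}\,\tr X^3+\frac\beta8\,Q(X)+\frac k2\sum_{j\ge5}\frac{(-\theta)^j}{j}\,\tr X^j
\]
Comparison with (\ref{eq:W}) defines $F$ and proves (ii).

Given $X\sim P'$, let $V$ be an $m\times k$ matrix with independent centred normal columns, of covariance $(\tau\theta/m)(I+\theta X)^{-1}$. The determinants cancel in the joint density of $(X,V)$, which is proportional to
\[
\mathbf{1}_\Omega(X)\,\exp\left[-\frac{m}{4\tau}|X-\nu I|^2-\frac{m}{2\tau}\,\tr(XVV^\dagger)-\frac{m}{2\tau\theta}\,\tr(VV^\dagger)\right]
\]
Hence, given $V$, the distribution of $X$ is exactly $N_{A,\tau}$, with $A=\nu I-VV^\dagger$.

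By the singular value bound used in Lemma \ref{lem:loc}, $\|V\|^2\le\theta\varrho$ with probability at least $1-e^{-\sqrt m/2}$. Let $\pi$ be the distribution of $A$ conditioned on this event. The assumptions give $\nu\le1$, $\theta\varrho\le1$ and $1/2\le\tau\le1$. Also, $|A|^2\le m\nu^2+k\|V\|^4$. This proves (i), and (iii) follows from Lemma \ref{lem:loc}(iv). \qd

\subsection{Centres drawn from a polynomial ensemble}\label{sub:full}
For smaller $n$, higher cumulants must be matched, and the curvature term $r_4$ cannot always be neglected. The second construction handles both effects through the following lemma, proved in Appendix \ref{app:flat}.

\begin{lemma}[Flattening a matrix integral]\label{lem:flat}
For each integer $\ell\ge1$, there is $\epsilon_\ell>0$ with the following property. Let $q_0(B,T)$ be a symmetric series with $\|q_0\|_{200}\le\epsilon_\ell$. Let $\mu_0=1$, and let $\mu_1,\mu_2,\ldots\in[-1,1]$. Then there is a real polynomial $h$ such that
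\[
\Gamma(T)=\int_\Omega\exp\left[-\frac m4|B-T|^2-\frac m2\,\tr\big(q_0(B,T)+h(B)\big)\right]dB
\]
satisfies, for all $T\in\mathcal{S}_m$ with $\|T\|\le1$,
\[
\|\nabla\log\Gamma(T)\|\le C\left(1+m\,\xi(T)+m\|T\|^\ell\right)\hspace{1cm}\xi(T)=\sup_j|\nt(T^j)-\mu_j|
\]
\end{lemma}
\medskip

\begin{lemma}[Second construction]\label{lem:full}
Let $\gamma>0$, $n\ge m^{1+\gamma}$ and $m\ge C_\gamma$. There exist $\tau\in[1/2,1]$, and a distribution $\pi$ carried by $\|A\|\le C_\gamma\delta^{1/3}\wedge1$, such that $G_{\pi,\tau}$ is within $C_\gamma\delta^{1/3}+2e^{-m}$ of $W$.
\end{lemma}
\pf Put $\ell=\lceil7/\gamma\rceil$, $b=K\delta^{1/3}$ and $\tau=1/(1+b^2)$, where $K=K(\gamma)$ is chosen below. Since $\delta\le m^{-\gamma/2}$, for large $m$ one has $20b\le1/2$, $m(20b)^\ell\le1$ and $200\delta/b\le1/4$.

Write $A=\tau bB$ and $T=bX$, with $B,X\in\Omega$. By (\ref{eq:W}), (\ref{eq:G}) and (\ref{eq:bch}), up to a constant independent of $B$ and $X$,
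\[
\log\frac{g_{A,\tau}(X)}{p_W(X)}=-\frac m4|B-T|^2+\frac{m\tau}{4}|B|^2-\frac m2\,\tr q_0(B,T)
\hspace{0.8cm}
q_0=\frac{r_4(\delta\tau bB,\,\delta T/b)}{2\tau\delta^2}-\sum_{j\ge3}\frac{(\delta T/b)^j}{j!\,\delta^2}
\]
Here, $\|q_0\|_{200}\le C\delta^{-2}(\delta/b)^3=C/K^3$. Choose $K$ so that this is at most $\epsilon_\ell$.

Apply Lemma \ref{lem:flat} with $\mu_j=\E_{W_\Omega}\nt((bX)^j)$. Let $B$ have density proportional to $\exp[-m\tau|B|^2/4-m\,\tr h(B)/2]$ on $\Omega$, and let $\pi$ be the distribution of $A=\tau bB$. Then $G_{\pi,\tau}$, conditioned on $\Omega$, is the distribution $P'\propto\Gamma(bX)\,W_\Omega$.

On $\Omega$, the function $\nt((bX)^j)$ has Lipschitz constant at most $j2^{1-j}/\sqrt m$. Thus $Z=m\,\xi(bX)$ is $\sqrt m$-Lipschitz. Bounding the supremum by a sum and using (\ref{eq:conc}) gives $\E_{W_\Omega}Z\le C$. A second use of (\ref{eq:conc}) gives $\E_{W_\Omega}\exp(Z^2/C)\le2$. The variational formula for relative entropy then implies $\E_{P'}Z^2\le C(1+\KL(P'|W_\Omega))$. By (\ref{eq:compare}) and Lemma \ref{lem:flat},
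\[
\KL(P'|W_\Omega)\le Cb^2\,(1+\E_{P'}Z^2)\le Cb^2\,\big(1+\KL(P'|W_\Omega)\big)
\]
The relative entropy is finite, because $\Gamma(bX)$ is continuous and positive on $\Omega$. For small $b$, it is therefore at most $Cb^2$. Pinsker's inequality and Lemma \ref{lem:loc}(i),(iv) complete the proof. \qd

\subsection{The matching upper bound}\label{sub:upper}
\begin{proposition}[Upper bound]\label{prop:upper}
For each $\varepsilon\in(0,1)$ and $\gamma>0$, there exists $C=C_{\varepsilon,\gamma}$ such that the following hold for $m\ge C$.\\
(i) If $n\ge Cm^3$, then $\Err(m,n,1)\le\varepsilon$.\\
(ii) If $n\ge m^{1+\gamma}$, then $\Err(m,n,\lfloor e^{C\Lambda}\rfloor)\le\varepsilon$.
\end{proposition}
\pf On $\Omega$, the gradient of $\log(g_{0,1}/p_W)$ has operator norm $O(m\delta)$. By (\ref{eq:compare}), $G_{0,1}$ is within $\varepsilon$ of $W$, when $m$ is large and $a=\frac12\sqrt{m^3/n}$ is at most some $a_0=a_0(\varepsilon)$. This proves (i), and also (ii) when $a\le a_0$.

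Assume next that $a>a_0$ and $n\ge m^{5/2}$. Then $a\le m^{1/4}$, $m\delta^2\le m^{-1/2}$ and $\Lambda=4ma^2$. Take $k=\lceil Ka^4\rceil$, with $K\ge a_0^{-4}$. It follows that
\[
k\le2Km\hspace{0.7cm}\theta\le K^{-1/3}/a_0\hspace{0.7cm}\beta\le K^{-1/3}\hspace{0.7cm}k\theta\le2K^{2/3}m^{3/4}\hspace{0.7cm}k\theta^2\le2K^{1/3}a^2
\]
Choose $K=K(\varepsilon)$ large, and then $m$ large. Lemma \ref{lem:low} applies. Since $\|\nabla Q\|$ is bounded on $\Omega$, (\ref{eq:compare}) shows that $G_{\pi,\tau}$ is within $\varepsilon/2$ of $W$. Lemma \ref{lem:cover} applies with error $\varepsilon/2$ and $D=O_\varepsilon(\Lambda)$.

Finally, if $m^{1+\gamma}\le n\le m^{5/2}$, then $\Lambda=m^2\delta^{2/3}$. For large $m$, Lemma \ref{lem:full} gives a mixture within $\varepsilon/2$ of $W$. Lemma \ref{lem:cover} now applies with $D=O_\gamma(\Lambda)$. In both cases, $1+m^2\delta^2=O_\varepsilon(\Lambda)$, and (ii) follows. \qd

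\section{The exact error in the middle range}\label{sec:exact}
When $m^{5/2}\ll n\ll m^3$, the test of Section \ref{sec:lower} and the first construction of Section \ref{sec:upper} can be made to agree in their leading constants. This requires one limit theorem, proved in Appendix \ref{app:clt}.

\begin{lemma}[Fluctuations of the fourth cumulant]\label{lem:clt}
Assume $m\to\infty$ and $m\delta^2\to0$. Under $W$, both $Q(X)$ and $m\kappa_4(X)$ converge in distribution to $\mathcal{N}(1,8)$. If $\tau\to1$, the same holds for $m\kappa_4(L)$ under $G_{0,\tau}$.
\end{lemma}
\medskip

\begin{proposition}[Exact limiting error]\label{prop:exact}
Assume $n/m^{5/2}\to\infty$, $n/m^3\to0$, and $(n/m^4)\log M\to\lambda\in(0,\infty)$. Then
\[
\Err(m,n,M)\longrightarrow\mathrm{erf}\left(\frac{1}{128\,\lambda}\right)
\]
\end{proposition}
\pf The assumptions say that $m\delta\to\infty$, $m^3\delta^4\to0$ and $\log M\sim\lambda m^3\delta^2$. In particular, $m\delta^2\to0$ and $\eta/\delta\to0$. Note that the distance between $\mathcal{N}(1,8)$ and $\mathcal{N}(1+\beta,8)$ is $\mathrm{erf}(\beta/8)$, and that it is attained by the half-line ending at $1+\beta/2$.

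\textit{Lower bound.} Fix $\varepsilon,\rho\in(0,1)$, and keep the notation of the proof of Proposition \ref{prop:lower}. Put
\[
s_*=4\lambda m\delta^2/\rho^3\hspace{1cm}\beta_*=\rho^3/(16\lambda)
\]
Consider first the active components with $s>s_*$. By (\ref{eq:half}), the union of their half-spaces $H_\rho(A)$ has $W_\Omega$-probability at most $M\exp[-(1-21\delta)\lambda m^3\delta^2/\rho]$, which tends to zero. Each of these components gives its own half-space probability $1-o(1)$.

Consider next an active component with $s\le s_*$. By (\ref{eq:active}), $\tau=1+o(1)$ and $\kappa_3(A)\sim-\delta/2$. Since $ms_*^2\to0$, inequality (\ref{eq:cs}) gives
\[
m\kappa_4(A)\ge(1-o(1))\,\frac{m\delta^2}{4s_*}-2ms_*^2=\beta_*-o(1)
\]
By Lemma \ref{lem:add}, $m\kappa_4(X)-m\kappa_4(A)-m\kappa_4(L)$ tends to zero in probability. All these estimates are uniform over components and mixtures.

Let $E$ be the event $E_0\cap\{m\kappa_4(X)\le1+\beta_*/2\}$, with the above half-spaces removed. Let $Z\sim\mathcal{N}(0,8)$. By Lemma \ref{lem:clt},
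\[
W(E)\ge\mathbb{P}(Z\le\beta_*/2)-\varepsilon/4-o(1)
\]
while every component gives $E$ probability at most $\mathbb{P}(Z\le-\beta_*/2)+\varepsilon/2+o(1)$. Hence $\liminf\Err\ge\mathrm{erf}(\beta_*/8)-\varepsilon$. Now let $\varepsilon\to0$ and $\rho\to1$.

\textit{Upper bound.} Fix $\beta_1>1/(16\lambda)$, and use Lemma \ref{lem:low} with $k=\lceil a^4/\beta_1^3\rceil$. Then $\beta\to\beta_1$, $\theta\to0$, $k/m\to0$, and $\varrho,\tau\to1$. Since $k\theta^2=a^2/\beta$, Lemma \ref{lem:cover} applies with
\[
D=(1+o(1))\,\frac{ma^2}{4\beta_1}=(1+o(1))\,\frac{m^3\delta^2}{16\beta_1}
\]
It shows that $M$ components approximate $G_{\pi,\tau}$, and hence $P'$, with error tending to zero.

Let $S$ be the function $\beta Q/8+F$, centred under $W_\Omega$. By (\ref{eq:conc}), the variance of $F$ tends to zero, the variance of $Q$ is bounded, and $e^S$ is bounded in $L^2$. With Lemma \ref{lem:clt}, the first two facts show that $S$ converges in distribution to $S_\infty\sim\mathcal{N}(0,\beta_1^2/8)$. By uniform integrability,
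\[
\TV(P',W_\Omega)=\frac12\,\E\left|\frac{e^S}{\E e^S}-1\right|\longrightarrow\frac12\,\E\left|e^{S_\infty-\beta_1^2/16}-1\right|=\mathrm{erf}(\beta_1/8)
\]
Letting $\beta_1$ decrease to $1/(16\lambda)$ completes the proof. \qd

\appendices

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}
The proof solves a system of formal moment equations, compares its solution with the true moments, and then chooses $h$.

Let $q$ be a symmetric series with $\|q\|_{200}\le1$. Its cyclic derivative is
\[
\partial_Bq=\sum_wq_w\sum_{w=w_1Bw_2}w_2w_1
\]
and $\partial_Tq$ is defined in the same way. Evaluated at symmetric matrices, these are the gradients of $\tr q$. Both have $\|\cdot\|_{100}$-norm at most $\|q\|_{200}/100$. The weights $\omega_k=100^k/(k+1)^2$ satisfy
\begin{equation}\label{eq:weights}
20^k\le\omega_k\le\frac{\omega_{k+1}}{25}\hspace{1cm}\omega_{k+l}\le100^l\,\omega_k\hspace{1cm}\sum_{i+j=k-1}\omega_i\,\omega_j\le\frac{\omega_{k+1}}{300}
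\end{equation}
The last bound follows from $\sum_{i+j=k-1}(i+1)^{-2}(j+1)^{-2}\le7(k+1)^{-2}$.

\medskip
--- \textbf{Formal equations\,:} Let $\mathcal{A}$ be the Banach algebra of real series $\sum_ja_jx^j$, with norm $\sum_j|a_j|$. Define a linear form of norm one by $\mu(x^j)=\mu_j$. Consider families $f=(f_w)$ of elements of $\mathcal{A}$, indexed by words, with norm $\sup_w\|f_w\|_{\mathcal{A}}/\omega_{|w|}$. The index is extended linearly from words to series. Impose the equations
\begin{equation}\label{eq:formal}
f_1=1\hspace{0.8cm}f_{Tw}=xf_w\hspace{0.8cm}f_{Bw}=xf_w+\sum_{w=w_1Bw_2}\mu(f_{w_1})\,f_{w_2}-f_{(\partial_Bq)w}
\end{equation}
By (\ref{eq:weights}), the right-hand sides define a map of the closed unit ball into itself, with Lipschitz constant at most $1/25+2/300+1/2500<1/2$. So there is a unique solution $f^q$ in this ball. The same estimates show that $f^q-f^{q'}$ has norm at most $\|q-q'\|_{200}$.

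\medskip
--- \textbf{True moments\,:} Fix $T$ with $\|T\|\le1$. Let $B$ have density proportional to $\exp[-m|B-T|^2/4-m\,\tr q(B,T)/2]$ on $\Omega$, and put $F_w=\E\,w(B,T)$. Then $\|F_w\|\le\omega_{|w|}$. On $\Omega$, the Hessian of $\tr q$ in $B$ has norm at most $\sum_w|q_w|\,|w|^2\,20^{|w|-2}\le1/2$. The distribution of $B$ is therefore $(m/4)$-log-concave.

To control the boundary, condition on the eigenvectors of $B$, and on all but one of its unordered eigenvalues. The remaining eigenvalue has density on $[-20,20]$ proportional to
\[
\textstyle\exp[-my^2/4+\Psi(y)]\,\prod_j|y-y_j|\hspace{1cm}\Psi(0)=0,\quad|\Psi'|\le m
\]
where the $y_j$ are the other eigenvalues. For $|y|\ge19$, this function is at most $e^{-70m}40^m$. Its average over $[-1,1]$ is at least $e^{-9m/4}$, by Jensen's inequality and the bound $\frac12\int_{-1}^1\log|y-y_j|\,dy\ge-1$. A union bound gives $\mathbb{P}(\|B\|\ge19)\le e^{-m}$.

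Let $\chi(B)=\min\{1,20-\|B\|\}$, which is $1$-Lipschitz and vanishes on the boundary of $\Omega$. Integrate $\chi w$ by parts in the direction $E_a$, multiply on the left by $E_a$, and sum using (\ref{eq:basis}). This gives
\[
\E\left[\chi\,(B-T+\partial_Bq)\,w\right]=\sum_{w=w_1Bw_2}\E\left[\chi\left(\nt(w_1)I+m^{-1}w_1^\dagger\right)w_2\right]+\frac2m\,\E\left[(\nabla\chi)\,w\right]
\]
Write $k=|w|$. The boundary estimate allows $\chi$ to be replaced by $1$. By (\ref{eq:conc}), $\nt(w_1)$ has standard deviation at most $Ck\,20^{|w_1|}/m$. Consequently,
\begin{equation}\label{eq:true}
F_{Bw}=TF_w+\sum_{w=w_1Bw_2}\nt(F_{w_1})\,F_{w_2}-F_{(\partial_Bq)w}+R_w
\hspace{0.8cm}\|R_w\|\le\frac{C(k+1)^2\,20^k}{m}\le\frac{C'\omega_{k+1}}{m}
\end{equation}
Also, $F_1=I$ and $F_{Tw}=TF_w$.

Put $\Delta=\sup_w\|F_w-f^q_w(T)\|/\omega_{|w|}$, which is at most $2$. Then $|\nt(F_w)-\mu(f^q_w)|\le(\Delta+\xi(T))\,\omega_{|w|}$. Subtract (\ref{eq:formal}), evaluated at $x=T$, from (\ref{eq:true}). By (\ref{eq:weights}), this gives $\Delta\le\Delta/2+\xi(T)+C/m$.

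Now, $\nabla\log\Gamma=\frac m2\,\E[B-T-\partial_Tq]$ when $q=q_0+h$, and $f^q_B-x=-f^q_{\partial_Bq}$. It follows that
\begin{equation}\label{eq:gradGamma}
\left\|\nabla\log\Gamma(T)+\frac m2\,\Phi(T)\right\|\le C\,(1+m\,\xi(T))\hspace{1cm}\Phi=f^q_{\partial_Bq+\partial_Tq}\,,\quad\|\Phi\|_{\mathcal{A}}\le1
\end{equation}

\medskip
--- \textbf{Choice of $h$\,:} Take $q=q_0+h(B)$, with $h(0)=0$ and $h'(B)=\sum_{j<\ell}u_jB^j$. If $u\in\mathbb{R}^\ell$ and $\epsilon_\ell$ are small enough in terms of $\ell$, then $\|q\|_{200}\le1$. Moreover,
\[
\Phi=\sum_{j<\ell}u_j\,f^0_{B^j}+\Big[\sum_{j<\ell}u_j\,(f^q_{B^j}-f^0_{B^j})+f^q_{\partial_Bq_0+\partial_Tq_0}\Big]
\]
where $f^0$ is the solution for $q=0$. The bracket is continuous in $u$, and has norm at most $C_\ell(|u|^2+\epsilon_\ell)$.

By induction in (\ref{eq:formal}), $f^0_{B^j}$ is a monic polynomial of degree $j$, and its norm is at most $\omega_j$. The map from $u$ to the coefficients of $\sum_ju_jf^0_{B^j}$ is thus triangular with unit diagonal, and its inverse is bounded in terms of $\ell$ alone.

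The vanishing of the coefficients of $1,x,\ldots,x^{\ell-1}$ in $\Phi$ is therefore an equation $u=\Theta(u)$, where $\Theta$ is continuous and $|\Theta(u)|\le C'_\ell(|u|^2+\epsilon_\ell)$. For small $\epsilon_\ell$, the map $\Theta$ preserves the ball $|u|\le2C'_\ell\epsilon_\ell$, and Brouwer's theorem provides a solution. For this solution, $\|\Phi(T)\|\le\|T\|^\ell$. The lemma now follows from (\ref{eq:gradGamma}). \qd

\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}
Let $H$ have density proportional to $\exp(-m|H|^2/4)$ on $\mathcal{S}_m$. The central limit theorem for this ensemble~\cite{johansson} states that the centred trace of $2T_j(H/2)$ converges to $\mathcal{N}(0,2j)$, where $T_j$ is the $j$th Chebyshev polynomial. For $j=4$, this trace is $Q(H)$. Its mean tends to $1$, since $\E\,\tr H^2=m+1$ and $\E\,\tr H^4=2m+5+O(1/m)$. Thus $Q(H)\Rightarrow\mathcal{N}(1,8)$. This remains true after conditioning on $\Omega$, so assume from now on that $H\sim N_{0,1}$.

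To pass to $W$, use $\varphi(x)=x-\delta(x^2+2)/6$. This change of variable plays the role of the Wilson--Hilferty transformation~\cite{wh}. It maps $\Omega$ diffeomorphically onto a set containing $\{\|X\|\le12\}$. Condition $W$ on this set and pull it back. The resulting density on $\Omega$ is proportional to
\[
\textstyle p_W(\varphi(H))\,\prod_{i\le j}\big(1-\delta(h_i+h_j)/6\big)
\]
where the $h_i$ are the eigenvalues of $H$. Since $(U\circ\varphi)'(x)=x-\delta/3+O(\delta^2)$, the logarithm of its ratio to the density of $N_{0,1}$ has partial derivatives
\[
m\delta/6-(m+1)\delta/6+O(m\delta^2)=o(1)
\]
with respect to the $h_i$. By (\ref{eq:compare}), $W$ is within $o(1)$ of the distribution of $\varphi(H)$.

Next, $Q(\varphi(H))=Q(H)+\delta\,\tr\psi(H)+O(m\delta^2)$, for a fixed odd polynomial $\psi$. The trace of $\psi(H)$ has mean zero by symmetry, and bounded variance by (\ref{eq:conc}). Hence $Q(X)\Rightarrow\mathcal{N}(1,8)$ under $W$.

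With $y_j=\nt(X^j)$, direct expansion gives
\[
m\kappa_4(X)-Q(X)=m\left[-4y_1y_3+10y_1^2y_2-5y_1^4-2(y_2-1)^2\right]
\]
By (\ref{eq:moments}) and (\ref{eq:conc}), each of $y_1$, $y_2-1$ and $y_3$ is of order $\delta+1/m$ in probability. The difference therefore tends to zero in probability, under $W$ and also under $G_{0,1}$.

Finally, by Lemma \ref{lem:loc}(iv), with $\delta\sqrt\tau$ in place of $\delta$, the distribution of $L/\sqrt\tau$ is within $o(1)$ of $N_{0,1}$. Since $\kappa_4(L)=\tau^2\kappa_4(L/\sqrt\tau)$, the last assertion follows. \qd

\end{document}
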